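# The Cumulative Error of Multivariate Linear Extrapolation without Poisedness, with an Application to Derivative-Free Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a function on $\mathbb R^n$ with $\nu$-Lipschitz gradient can be extrapolated to each point of a sequence from its values at the earlier points. The sequence has $T>n\ge2$ steps of length at most $\Delta$ and is otherwise arbitrary. Assuming exact values and a bound of at most $\nu\Delta T$ on the initial gradient, we prove that the largest possible average of the sharp error bounds is, up to absolute constants,
$$\nu\Delta^2\, n\sqrt{\log\big(1+\min\{n,\log_2(2T/n)\}\big)}.$$
In particular, it is $O(\nu\Delta^2 n\sqrt{\log n})$ however long and however degenerate the sequence is. The upper bound extends to varying step lengths and bounded noise. For $n\ge4$, interpolation on $n+1$ earlier points admits no bound independent of $T$, even if the best simplex is used at every step. A recursion storing $O(n^2)$ numbers attains the worst-case order within a factor $O(\sqrt{\log T})$. As an application, we bound the number of evaluations of a method that works on any closed feasible set and takes no geometry steps.

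## 1 Introduction

A model-based derivative-free optimization (DFO) method predicts the objective at each new point from values it has already computed. The standard setting for analyzing such predictions is the class $C^{1,1}_\nu(\mathbb R^n)$ of differentiable functions satisfying
$$\|Df(u)-Df(v)\|\le\nu\|u-v\|\quad\text{for all }u,v\in\mathbb R^n .$$
Cao, Wen and Yuan [4] studied the sharp bound $z(\Theta,x)$ on the error at $x$ of the affine interpolant on a simplex $\Theta$. Their motivation was to understand methods that gain efficiency by reusing old points.

Such a method makes many predictions, at points chosen to decrease the objective. These points may cluster near a line or a surface, and a single prediction can then be very poor. The usual theory prevents this by spending evaluations to keep the sample set well poised. We ask how large the errors can be over a whole run if nothing is done about the geometry.

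A *run* is any sequence $x_0,\dots,x_T$ in $\mathbb R^n$, with repetitions allowed. Given a bound $\eta$ on the initial gradient, put
$$z_t=\sup\{\phi(x_t):\ \phi\in C^{1,1}_\nu(\mathbb R^n),\ \|D\phi(x_0)\|\le\eta,\ \phi(x_i)=0\text{ for all }i<t\}.$$
This is the smallest error that any rule can guarantee at $x_t$ from the earlier values. A linear combination of those values attains it (Proposition 2.1). Define
$$\Lambda=\Lambda(n,T)=\log\big(1+\min\{n,\log_2(2T/n)\}\big).$$

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that, for all $T>n\ge2$, all $\nu,\Delta>0$ and all $0\le\eta\le\nu\Delta T$,*
$$c\,n\sqrt\Lambda\;\nu\Delta^2\ \le\ \sup\ \frac1T\sum_{t=1}^Tz_t\ \le\ C\,n\sqrt\Lambda\;\nu\Delta^2 .$$
*The supremum is over all runs with $\|x_t-x_{t-1}\|\le\Delta$ for every $t$.*

An individual $z_t$ can be of order $T\nu\Delta^2$, and each $z_t$ may have its own worst function. Nevertheless, the average is bounded independently of $T$. As the run lengthens, the worst average grows like $n\sqrt{\log\log(T/n)}$ and then levels off at order $n\sqrt{\log n}$.

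Our contributions are the following.

1. We prove an upper bound for every run, allowing varying step lengths and bounded noise (Theorem 4.1).
2. We construct runs that attain the order in Theorem 1.1 for all $T>n\ge2$ (Theorem 5.2).
3. We show that, for $n\ge4$, even the best simplex of earlier points can have an average error of order at least $T^{1/8}$ (Proposition 6.1).
4. For exact values, we analyze a recursive model with $O(n^2)$ storage. Under the assumptions of Theorem 1.1, its worst-case errors average $O(n\sqrt{\log T})\,\nu\Delta^2$. Its errors on any one fixed function average $O(\sqrt n)\,\nu\Delta^2$, which is optimal (Theorem 6.2).
5. We obtain an evaluation bound of order $n\sqrt{\log n}\,\varepsilon^{-2}$ for an idealized method that uses exact values, knows $\nu$ and $\eta$, and stays in an arbitrary closed feasible set (Theorem 7.1).

Section 2 fixes the notation, and Section 3 reduces the problem to one about convex sets. Sections 4 and 5 prove the two halves of Theorem 1.1. Section 6 treats limited memory, Section 7 gives the application, and Section 8 lists open questions.

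### 1.1 Related Work

For a single simplex, the sharp error is due to Waldron [23] inside the convex hull. Outside it, [4] gives a convex programming formulation and several closed forms. Bołbotowski and Bouchitté [2] developed a duality theory for maximizing linear functionals over $C^{1,1}_\nu(\mathbb R^n)$. Bounds under poisedness assumptions are presented in [6]. These results concern one prediction at a time. Cumulative prediction errors for a fixed smooth function of one variable were studied by Kimber and Long [12].

Fasano, Morales and Nocedal [7] observed that a model-based method can perform well with its geometry phase removed. Scheinberg and Toint [19] identified a self-correcting mechanism, by which a poor prediction improves the sample set. They also showed that the method of [7] can fail to converge. Theorem 1.1 determines the order of this self-correction when all earlier values are available.

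The closest techniques come from online learning. Log-determinant potentials bound sums of prediction widths for a fixed linear function [1], and the eluder dimension [18] expresses the same principle more generally. Discounted versions treat a drifting function [17]. Our tail bound (4.2) is of this kind. Summing it over error levels, however, loses a factor $\log T$.

To remove that factor, we combine two known ideas: optimal design [11], used for approximately linear functions in [13], and the use of one potential per scale, as in [14]. The additional ingredient is to optimize a single *nested* family of designs over all scales at once. To our knowledge, the resulting bound and its matching example are new.

For the lower bounds we use the following interpolation theorem, which is also the basis of [4].

**Proposition 1.2** ([21, Theorem 3.10]). *Given triples $(x_i,g_i,y_i)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$, there is $f\in C^{1,1}_\nu(\mathbb R^n)$ with $f(x_i)=y_i$ and $Df(x_i)=g_i$ for all $i$ if and only if, for all $i,j$,*
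$$y_j-y_i-\tfrac12(g_i+g_j)\cdot(x_j-x_i)\le\frac\nu4\|x_j-x_i\|^2-\frac1{4\nu}\|g_j-g_i\|^2 .$$

## 2 Notation and Preliminaries

Vector norms are Euclidean, $B$ is the closed unit ball, and $e_a$ is the $a$th coordinate vector. The symbol $\preceq$ denotes the semidefinite order, and $\log$ is the natural logarithm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The steps of a run are $s_t=x_t-x_{t-1}$. Let
$$\mathcal F=\{f\in C^{1,1}_\nu(\mathbb R^n):\ \|Df(x_0)\|\le\eta\}.$$
Every $f\in\mathcal F$ satisfies
$$|f(v)-f(u)-Df(u)\cdot(v-u)|\le\tfrac\nu2\|v-u\|^2.\tag{2.1}$$

We allow observations $y_i$ with $|y_i-f(x_i)|\le\epsilon_f$, and extend the definition of $z_t$ to
$$z_t=\sup\{\phi(x_t):\ \phi\in\mathcal F,\ |\phi(x_i)|\le\epsilon_f\text{ for all }i<t\}.\tag{2.2}$$
This number is finite by (2.1), and it is nondecreasing in $\eta$ and $\epsilon_f$. Proposition 1.2 expresses it as the value of a convex program. If the gradient bound is dropped, $\epsilon_f=0$, and the earlier points form a simplex $\Theta$, then $z_t=z(\Theta,x_t)$.

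The next statement is Smolyak's lemma from optimal recovery; see [15].

**Proposition 2.1.** *There are weights $\ell_0,\dots,\ell_{t-1}$, depending only on the run and on $\nu,\eta,\epsilon_f$, such that*
$$\Big|f(x_t)-\sum_{i<t}\ell_iy_i\Big|\le z_t$$
*for all $f\in\mathcal F$ and all admissible observations. No rule guarantees a smaller error.*

*Proof.* Let $V(y)$ be the supremum of $f(x_t)$ over the $f\in\mathcal F$ consistent with $y=(y_0,\dots,y_{t-1})$. The function $V$ is finite and concave on a symmetric convex domain, so it has a supergradient $\ell$ at $0$. Thus $f(x_t)\le z_t+\ell\cdot y$. Replacing $(f,y)$ by $(-f,-y)$ gives the other inequality.

If $\phi$ is feasible in (2.2), both $\phi$ and $-\phi$ are consistent with $y=0$. Every rule therefore errs by at least $|\phi(x_t)|$ on one of them. ∎

## 3 Cumulative Error Estimation Problem

Along a run, uncertainty about the gradient grows with the distance travelled, and each evaluation removes it in one direction. We describe this by a process of convex sets. Given unit vectors $u_1,\dots,u_T\in\mathbb R^d$ and numbers $\delta_t\ge0$, define
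$$K_0=\{0\},\qquad K_t^-=K_{t-1}+\delta_tB,\qquad K_t=K_t^-\cap u_t^\perp,\qquad h_t=\max_{v\in K_t^-}u_t\cdot v.\tag{3.1}$$
Write $P=\sum_t\delta_t$. Each of these sets is compact and contains $0$, so $\delta_t\le h_t\le P$.

**Lemma 3.1.** *Consider a run and positive numbers $\Delta_t\ge\|s_t\|$. Put*
$$W=\eta+\sum_{t=1}^T\Big(\nu\Delta_t+\frac{\epsilon_f}{\Delta_t}\Big).\tag{3.2}$$
*There is a process (3.1) with $d=n+1$ and $0<P\le4W$ such that $z_t\le3\Delta_th_t$ for all $t$.*

*Proof.* Let $a_t=s_t/\Delta_t$, and let $u_t$ be the unit vector in the direction $(a_t,1)$. Set
$$\beta_t=\frac{\nu\Delta_t}2+\frac{2\epsilon_f}{\Delta_t},\qquad\delta_1=\eta+\beta_1,\qquad\delta_t=\nu\Delta_{t-1}+\beta_{t-1}+\beta_t\quad(t\ge2).$$
Then $0<P\le4W$.

Fix $t$ and a function $\phi$ feasible in (2.2). By (2.1), $|D\phi(x_{i-1})\cdot a_i|\le\beta_i$ for $1\le i<t$. Define
$$v_0=0,\qquad v_i=\big(D\phi(x_{i-1}),\,-D\phi(x_{i-1})\cdot a_i\big)\quad(1\le i<t),\qquad v_t=\big(D\phi(x_{t-1}),\,0\big).$$
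We have $\|v_i-v_{i-1}\|\le\delta_i$ for $i\le t$, and $u_i\cdot v_i=0$ for $i<t$. Hence $v_t\in K_t^-$, which gives $D\phi(x_{t-1})\cdot a_t\le\sqrt2\,h_t$. Applying (2.1) once more,
$$\phi(x_t)\le\epsilon_f+\sqrt2\,\Delta_th_t+\tfrac\nu2\Delta_t^2\le\Delta_t(\sqrt2\,h_t+\beta_t)\le3\Delta_th_t,$$
where the last step uses $\beta_t\le\delta_t\le h_t$. ∎

## 4 An Upper Bound for Every Run

**Theorem 4.1.** *Let $T>n$, let $\Delta_t\ge\|s_t\|$ be positive, and define $W$ by (3.2). Then*
$$\sum_{t=1}^T\frac{z_t}{\Delta_t}\le C\,n\sqrt\Lambda\;W.\tag{4.1}$$
*Moreover, for every $\lambda>0$,*
$$\#\{t:\ z_t\ge\lambda\Delta_t\}\le C\,nW/\lambda.\tag{4.2}$$

Taking $\Delta_t=\Delta$ and $\epsilon_f=0$ gives the upper bound in Theorem 1.1. In that setting, (4.2) also shows that 99% of the errors are $O(n\nu\Delta^2)$. Both estimates follow from one geometric inequality.

**Theorem 4.2.** *For every process (3.1), every $\lambda>0$ and every integer $S\ge1$,*
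$$\sum_{t:\,h_t\ge\lambda}\min\{h_t,2^S\lambda\}\le184\,d\,\sqrt{\log(16\sigma)}\;P,\qquad\text{where }\sigma=\min\{d,S\}.$$

*Proof of Theorem 4.1.* Use the process from Lemma 3.1. The case $S=1$ of Theorem 4.2 gives (4.2).

For (4.1), take $\lambda=nP/T$ and $S=\lceil\log_2(T/n)\rceil$. Then $2^S\lambda\ge P\ge h_t$ and $\log(16\sigma)\le C\Lambda$. The indices with $h_t<\lambda$ contribute at most $nP$ to $\sum_th_t$, and Theorem 4.2 bounds the rest. ∎

### 4.1 Nested Designs

Fix $\lambda$ and $S$, and put $r_j=2^{j-2}\lambda$ for $j=1,\dots,S$. Let $K\subset\mathbb R^d$ be compact and nonempty. A *design* on $K$ is a finite, possibly empty, family of triples $(v_a,\mu_a,k_a)$. Each triple consists of a point $v_a\in K$, a weight $\mu_a>0$ and a level $k_a\in\{1,\dots,S\}$. Define
$$M_j=\sum_{a:\,k_a\ge j}\mu_av_av_a^T,\qquad m_j=\sum_{a:\,k_a\ge j}\mu_a,\qquad G_j=(r_j^2I+M_j)^{-1}.$$
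A point used at one scale is thus used at all smaller scales, and $M_1\succeq\dots\succeq M_S\succeq M_{S+1}=0$. The value of the design is
$$J=\sum_{j=1}^Sr_j\big[\log\det(I+M_j/r_j^2)-m_j\big].$$
Let $\Phi(K)$ be the largest value of a design on $K$.

This maximum is attained. Indeed, the contribution of each level ranges over the closed convex cone generated by the compact set $\{(vv^T,1):v\in K\}$. Also, $J$ is continuous and tends to $-\infty$ as $m_1\to\infty$.

Clearly $\Phi\ge0$, $\Phi(\{0\})=0$, and $\Phi$ is monotone under inclusion. We will show that a cut lowers $\Phi$ in proportion to the width it removes, while an enlargement raises $\Phi$ at a bounded rate.

### 4.2 Technical Proofs

**Lemma 4.3.** *Let $0\in K$ and $\|u\|=1$, and suppose $h=\max_{v\in K}u\cdot v\ge\lambda$. Then*
$$\Phi(K)-\Phi(K\cap u^\perp)\ge\tfrac18\min\{h,2^S\lambda\}.$$

*Proof.* Take an optimal design on $K\cap u^\perp$ and a point $v\in K$ with $u\cdot v=h$. Let $k\le S$ be the largest index with $2r_k\le h$. Then $4r_k\ge\min\{h,2^S\lambda\}$.

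Since $M_ju=0$, the Cauchy–Schwarz inequality gives
$$h^2\le(u^TG_j^{-1}u)(v^TG_jv)=r_j^2\,v^TG_jv.$$
Thus $v^TG_jv\ge4$ for $j\le k$. Adding the triple $(v,1,k)$ produces a design on $K$ and increases the value by
$$\sum_{j\le k}r_j\big[\log(1+v^TG_jv)-1\big]\ge r_k(\log5-1)\ge r_k/2.\qquad∎$$

The next lemma is the source of the logarithm in Theorem 1.1.

**Lemma 4.4.** *The total weight $m=m_1$ of an optimal design satisfies $m\le4d\log(16\sigma)$.*

*Proof.* Assume $m>0$. The derivative of $J$ with respect to the weight of a point $v$ at level $k$ is
$$\psi_k(v)=\sum_{j\le k}r_j(v^TG_jv-1).$$
Put $\psi_0=0$. Optimality gives $\psi_k(v)\le0$ for all $v\in K$ and all $k$, and $\psi_{k_a}(v_a)=0$ for all $a$. We draw two conclusions.

First, $\psi_{k_a}(v_a)-\psi_{k_a-1}(v_a)\ge0$, so $v_a^TG_{k_a}v_a\ge1$. Multiplying by $\mu_a$ and summing gives
$$m\le\sum_{k=1}^S\operatorname{tr}\big[G_k(M_k-M_{k+1})\big].\tag{4.3}$$
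Second, $r_k\,v^TG_kv\le\sum_{j\le k}r_j\le2r_k$ for all $v\in K$. Therefore
$$\operatorname{tr}(G_kM_1)\le2m,\quad\text{and in particular}\quad M_1\preceq2m\,G_k^{-1}.\tag{4.4}$$

Consider the two positive definite matrices
$$A'=\Big(\sum_kG_k\Big)^{-1},\qquad A''=\frac{r_1^2}2I+\frac1{4m}M_1.$$
Both are $\preceq G_k^{-1}$ for every $k$; for $A''$ this uses (4.4). Also $\operatorname{tr}(A'^{-1}M_1)\le2Sm$ by (4.4), and $\operatorname{tr}(A''^{-1}M_1)\le4dm$. So one of them, call it $A$, satisfies $\operatorname{tr}(A^{-1}M_1)\le4\sigma m$.

Since also $M_k\preceq G_k^{-1}$, we have $G_k\preceq2(A+M_k)^{-1}$. Insert this in (4.3), then use the concavity of $\log\det$ and the arithmetic–geometric mean inequality:
$$m\le2\sum_k\big[\log\det(A+M_k)-\log\det(A+M_{k+1})\big]=2\log\det(I+A^{-1}M_1)\le2d\log\Big(1+\frac{4\sigma m}d\Big).$$
With $x=m/d$, the inequality $1+4\sigma x\le16\sigma(1+x/4)$ now gives $x\le2\log(16\sigma)+x/2$. ∎

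Nesting also keeps the effects of different scales from adding up when the points move.

**Lemma 4.5.** *For any design, the vectors $b_a=\sum_{j\le k_a}r_jG_jv_a$ satisfy $\sum_a\mu_a\|b_a\|^2\le32d$.*

*Proof.* Expanding the squares,
$$\sum_a\mu_a\|b_a\|^2=\sum_{i,j}r_ir_j\operatorname{tr}\big(G_iG_jM_{\max\{i,j\}}\big).$$
This expression is symmetric in $i$ and $j$. For $i\le j$, the matrix $G_jM_j$ is symmetric positive semidefinite, and $0\prec G_i\preceq(r_i^2I+M_j)^{-1}$.

Let $\alpha_{1j}\ge\dots\ge\alpha_{dj}$ be the eigenvalues of $M_j^{1/2}$, and let $\omega(x)=x/(1+x^2)$. The preceding facts give
$$\sum_a\mu_a\|b_a\|^2\le2\sum_{p=1}^d\sum_{j=1}^S\omega\Big(\frac{\alpha_{pj}}{r_j}\Big)\sum_{i\le j}\omega\Big(\frac{\alpha_{pj}}{r_i}\Big).$$
Because $\omega(x)\le\min\{x,1/x\}$, any nonnegative sequence with $x_{i+1}\le x_i/2$ satisfies $\sum_i\omega(x_i)\le4$. This bounds the inner sum by $4$. It also applies to the sum over $j$, since $M_j\succeq M_{j+1}$ implies $\alpha_{pj}\ge\alpha_{p,j+1}$. The total is at most $2\cdot d\cdot4\cdot4$. ∎

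**Lemma 4.6.** *For $\delta\ge0$, we have $\Phi(K+\delta B)\le\Phi(K)+23\,d\sqrt{\log(16\sigma)}\;\delta$.*

*Proof.* Let $0<\gamma\le\rho\le\delta$, and take an optimal design on $K+\rho B$. Choose vectors $w_a\in B$ with $v_a-\gamma w_a\in K+(\rho-\gamma)B$. Moving the points in this way changes $J$ by
$$-2\gamma\sum_a\mu_a\,b_a\cdot w_a+O(\gamma^2).$$
The remainder is uniform in $\rho$. Indeed, the points are bounded, the total weight is bounded by Lemma 4.4, and $M\mapsto\log\det(I+M/r_j^2)$ has bounded second derivatives on the semidefinite cone.

By the Cauchy–Schwarz inequality and Lemmas 4.4 and 4.5,
$$2\sum_a\mu_a\|b_a\|\le2\sqrt{4d\log(16\sigma)\cdot32d}\le23\,d\sqrt{\log(16\sigma)}.$$
Hence
$$\Phi(K+\rho B)-\Phi(K+(\rho-\gamma)B)\le23\,d\sqrt{\log(16\sigma)}\,\gamma+O(\gamma^2).$$
Sum this over a uniform partition of $[0,\delta]$ and let the mesh tend to zero. ∎

*Proof of Theorem 4.2.* The potential starts at $\Phi(K_0)=0$ and is never negative. By Lemma 4.6, the enlargements raise it by at most $23\,d\sqrt{\log(16\sigma)}\,P$ in total. No cut raises it. By Lemma 4.3, each cut with $h_t\ge\lambda$ lowers it by at least $\frac18\min\{h_t,2^S\lambda\}$. ∎

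## 5 The Worst Run

By scaling and monotonicity, we may take $\nu=\Delta=1$ and $\eta=\epsilon_f=0$ in this section. Write points as $(\tau,y)\in\mathbb R\times\mathbb R^{n-1}$, and call $\tau$ the *time*.

A *comb* is a run that starts at the origin and takes unit steps along the $\tau$-axis. At some integer times $\tau$, it makes one or more *probes*: it steps to a point $(\tau,u)$ with $\|u\|\le1$ and returns to $(\tau,0)$. A comb of length $P$ with $N$ probes has $P+2N$ steps. Any run can be padded to a prescribed length by repeating its last point.

**Lemma 5.1.** *Let $g:[0,P]\to\mathbb R^{n-1}$ be 1-Lipschitz with $g(0)=0$. There is $\phi\in\mathcal F$ such that $\phi(\tau,y)=g(\tau)\cdot y/5$ at every point of a given comb of length $P$.*

*Proof.* Assign the value $g(\tau)\cdot y$ and the gradient $(0,g(\tau))$ to each point $(\tau,y)$ of the comb. For two such points, the left side of the inequality in Proposition 1.2 equals
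$$\tfrac12\big(g(\tau')-g(\tau)\big)\cdot(y+y').$$
This is at most $|\tau'-\tau|$, and hence at most $|\tau'-\tau|^2$, since the times are integers. With Lipschitz constant $5$, the right side is at least $(\frac54-\frac1{20})|\tau'-\tau|^2$. Thus an interpolant exists in $C^{1,1}_5(\mathbb R^n)$, and we divide it by $5$. ∎

Consequently, the error bound at a probe $(\tau,u)$ is at least $g(\tau)\cdot u/5$ whenever $g(\tau')\cdot u'=0$ for every earlier probe $(\tau',u')$.

**Theorem 5.2.** *For all $T>n\ge2$, there is a run with $T$ steps of length at most $1$ such that $\sum_tz_t\ge c\,n\sqrt\Lambda\;T$.*

*Proof.* **Step 1: a bound of order $nT$.** Let $d=n-1$ and $P=\lfloor T/3\rfloor$. The *cyclic comb* makes one probe at each time $\tau=1,\dots,P$, in the direction $e_a$ with $a\equiv\tau\pmod d$.

For the probe at time $\tau$, let $g$ vanish until time $\max\{0,\tau-d\}$ and then grow at unit speed along $e_a$. Lemma 5.1 shows that the error bound there is at least $\min\{\tau,d\}/5$. These numbers sum to at least $c\,nT$.

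Now put
$$S=\big\lfloor\min\{(n/4)^{1/5},\ \log_2(T/n)\}\big\rfloor.$$
If $S$ is below a fixed constant, then $\Lambda$ is bounded and we are done. We may therefore assume that $S$ is large, in which case $\log S\ge c\Lambda$.

**Step 2: the run.** Let $b=\lfloor(n-1)/(2S)\rfloor$, so that $b\ge S^4$ and $bS\ge n/8$. Put $L_i=2^ib$. We use $2Sb$ of the transverse coordinates, grouped into blocks $\xi_1,\dots,\xi_S,\theta_1,\dots,\theta_S\in\mathbb R^b$.

An *epoch* is a comb of length $P_0=4L_S$, defined as follows. A *round* is a pair $R=(i,\tau)$, where $1\le i\le S$ and $\tau\le P_0$ is a positive multiple of $L_i$. There are at most $P_0/b=2^{S+2}$ rounds. In round $R$, the comb makes $b$ probes at time $\tau$. Their directions are the rows of the linear map
$$A_R(\xi,\theta)=\frac12\Big(\xi_i+\sum_{j=i+1}^S\frac{L_i}{(j-i)L_j}\,O_{R,j}\theta_j\Big),$$
where the $O_{R,j}$ are orthogonal $b\times b$ matrices. Each row has norm less than $1$. Probes with equal times are made in any order.

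We choose the matrices so that
$$\big|(O_{R,j}O_{R_0,j}^Te_a)\cdot(O_{R,j'}O_{R_0,j'}^Te_a)\big|\le1/S\quad\text{for all }R\ne R_0,\ j\ne j',\ 1\le a\le b.\tag{5.1}$$
To see that this is possible, draw them independently from Haar measure. The two vectors in (5.1) are then independent and uniform on the sphere. By the standard bound for spherical caps, each inequality fails with probability at most $2e^{-b/(2S^2)}$. There are at most $2^{2S+4}S^2b$ inequalities. Since $b\ge S^4$ and $S$ is large, they all hold with positive probability.

An epoch has at most $P_0$ probes, so it takes at most $3P_0\le2^Sn\le T$ steps. The run consists of $\lfloor T/(3P_0)\rfloor$ consecutive translates of the epoch.

**Step 3: a path seen by only one probe.** Measure time from the start of an epoch. Fix a round $R_0=(i_0,\tau_0)$ with $i_0\le S/2$ and $\tau_0>2L_S$, and fix its $a$th probe. We construct a path $g=(\xi,\theta)$ that vanishes up to time $0$ and is constant after $\tau_0$. Call $\alpha=\tau_0-\tau$ the *age* of time $\tau$.

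Let $w_j=O_{R_0,j}^Te_a$. Let $\chi_j(\alpha)$ equal $1$ for $\alpha\le L_j$, equal $0$ for $\alpha\ge2L_j$, and be affine in between. Set
$$\theta_j(\tau)=L_j\,\chi_j(\tau_0-\tau)\,w_j.$$
For each round $R=(i,\tau)\ne R_0$ with $\tau\le\tau_0$, set
$$\xi_i(\tau)=-L_i\sum_{j=i+1}^S\frac{\chi_j(\tau_0-\tau)}{j-i}\,O_{R,j}w_j.\tag{5.2}$$
Also set $\xi_{i_0}(\tau_0)=0$, and $\xi_i(0)=0$ for all $i$. Between two consecutive prescribed values, let $\xi_i$ move affinely during the first half of the interval and rest during the second half. After its last prescribed value, it stays constant.

By construction, $A_Rg(\tau)=0$ for every round $R=(i,\tau)\ne R_0$ with $\tau\le\tau_0$, while
$$A_{R_0}g(\tau_0)=\frac{L_{i_0}}2\Big(\sum_{l=1}^{S-i_0}\frac1l\Big)e_a.$$
So $g$ is orthogonal to all earlier probes. Its inner product with the chosen probe is at least $\frac12L_{i_0}\log(S/2)$.

**Step 4: the speed of the path.** The block $\theta_j$ moves only at ages between $L_j$ and $L_{j+1}$, and it has unit speed there. Hence $\|\dot\theta\|\le1$.

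Fix an age $\alpha>0$, and let $k$ be the integer with $L_k\le2\alpha<L_{k+1}$. Suppose $\xi_i$ is moving at this age. Then $\alpha\ge L_i/2$, so $i\le k$.

The two prescribed values between which $\xi_i$ moves have ages at least $\alpha-L_i$. An index $j>i$ contributes to either of them in (5.2) only if $2L_j>\alpha-L_i$. This forces $\alpha<4L_j$, and thus $j\ge k-2$. All contributing indices therefore satisfy
$$j-i\ge l_0:=\max\{1,k-i-2\}\ge(k-i+1)/4.$$
By (5.1), the Gram matrix of the unit vectors $O_{R,j}w_j$ has norm at most $2$. So each of the two prescribed values has squared norm at most
$$2L_i^2\sum_{l\ge l_0}l^{-2}\le\frac{16L_i^2}{k-i+1}.$$
The move takes time $L_i/2$, which gives $\|\dot\xi_i\|^2\le256/(k-i+1)$. Summing over at most $S$ values of $i\le k$,
$$\|\dot g\|^2\le1+256(1+\log S).$$

**Step 5: summation.** Divide $g$ by its Lipschitz constant and apply Lemma 5.1. The error bound at the chosen probe is at least $c\,L_{i_0}\sqrt{\log S}$.

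For each $i_0\le S/2$, an epoch contains $bP_0/(2L_{i_0})$ such probes. An epoch therefore contributes at least $c\,bSP_0\sqrt{\log S}\ge c\,nP_0\sqrt\Lambda$. There are at least $T/(6P_0)$ epochs, which proves the theorem. ∎

This completes the proof of Theorem 1.1.

## 6 Extrapolation with Limited Memory

The weights in Proposition 2.1 may involve the whole history. We now consider two ways of using less information. Throughout this section, $\epsilon_f=0$.

### 6.1 Interpolation on a Simplex

Recall that $z(\Theta,x)$ is the largest error at $x$, over $C^{1,1}_\nu(\mathbb R^n)$, of the affine interpolant on $\Theta$. For a run, let $z_t^{\rm sim}$ be the minimum of $z(\Theta,x_t)$ over all affinely independent sets $\Theta$ of $n+1$ earlier points.

**Proposition 6.1.** *Let $n\ge4$ and $\nu=1$. For arbitrarily large $T$, there is a run with unit steps that visits $0,e_1,\dots,e_n$ within its first $2n$ steps and satisfies*
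$$\frac1T\sum_{t>2n}z_t^{\rm sim}\ge c\,T^{1/8}.$$

*Proof.* Let $N\ge n$ be large and put $L=N^3$. Since $n-1\ge3$, there are unit vectors $u_1,\dots,u_N\in\mathbb R^{n-1}$ with $\operatorname{dist}(u_k,\mathbb Ru_j)\ge c_0/\sqrt N$ for $j\ne k$, where $c_0>0$ is absolute. Take a comb of length $NL$ that probes all coordinate directions at time $0$ and probes $u_k$ at time $kL$. Then $N^4\le T\le2N^4$.

Fix $k\ge N/2$, let $x=(kL,u_k)$, and let $\Theta$ be a simplex of earlier points. We show that $z(\Theta,x)\ge c\sqrt NL$. We may assume $z(\Theta,x)\le NL$.

For $1\le j<k$, let $\ell_j$ be the barycentric coordinate of $x$ at the vertex $(jL,u_j)$, with $\ell_j=0$ if this point is not in $\Theta$. Put $\ell_k=-1$. Call $j\in\{1,\dots,k\}$ *covered* if $\Theta$ contains a point of the axis at distance less than $L/2$ from $(jL,0)$. By affine independence, at most two indices are covered.

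There is a function in $C^{1,1}_1(\mathbb R^n)$ that depends only on $\tau$, equals $L^2/16$ at $\tau=jL$, and vanishes for $|\tau-jL|\ge L/2$. If $j$ is not covered, testing with this function gives $|\ell_j|\le16N/L<1$. So $k$ is covered, and at most one index $j^*<k$ is covered.

Choose a unit vector $w$ with $w\cdot u_k\ge c_0/\sqrt N$, orthogonal to $u_{j^*}$ if $j^*$ exists. The quadratic $f(\tau,y)=\tau\,w\cdot y$ belongs to $C^{1,1}_1(\mathbb R^n)$. It vanishes on the axis, at time $0$, and at probe $j^*$. Therefore
$$z(\Theta,x)\ge\frac{c_0kL}{\sqrt N}-N\cdot\frac{16N}L\cdot NL\ge\Big(\frac{c_0}2\sqrt N-16\Big)L.$$
Summing over $k\ge N/2$ gives an average of at least $c\sqrt N$. ∎

### 6.2 A Recursive Model

The history can instead be summarized by a vector and a matrix. Suppose $\|s_t\|\le\Delta$ for all $t$, and fix an integer $t_0\ge\eta/(\nu\Delta)$. Start from $g_1=0$ and $Q_1=(t_0+1)I$.

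At step $t$, predict $f(x_t)$ by $f(x_{t-1})+g_t\cdot s_t$, and let $\rho_t(f)$ be the true value minus the prediction. Then update
$$q_t=s_t^TQ_ts_t,\qquad g_{t+1}=g_t+\frac{\rho_t(f)\,Q_ts_t}{q_t},\qquad Q_{t+1}=Q_t-\frac{Q_ts_ts_t^TQ_t}{q_t}+I.\tag{6.1}$$
When $s_t=0$, the fractions are omitted.

This is the Kalman filter [10] for a gradient that performs a random walk. Related recursions appear in quasi-Newton methods [22] and in regression with drift [16]. Each step costs $O(n^2)$ operations.

**Theorem 6.2.** *Let $T'=T+t_0$. On every run with steps of length at most $\Delta$, the recursion (6.1) satisfies*
$$\sup_{f\in\mathcal F}\sum_{t=1}^T|\rho_t(f)|\le\sqrt n\;T'\nu\Delta^2,\qquad\sum_{t=1}^T\sup_{f\in\mathcal F}|\rho_t(f)|\le n\sqrt{1+\log T'}\;T'\nu\Delta^2.$$
*Conversely, for $T>n\ge2$ there is such a run on which every prediction rule has total error at least $c\sqrt n\,T\nu\Delta^2$ for some $f\in\mathcal F$.*

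*Proof.* Let $\bar g_t$ be the mean of $Df$ over the segment $[x_{t-1},x_t]$, and put $\bar g_0=Df(x_0)$. Then $f(x_t)-f(x_{t-1})=\bar g_t\cdot s_t$. Define $w_t=\bar g_t-\bar g_{t-1}$ for $t\ge1$, and $w_i=\bar g_0/t_0$ for $-t_0<i\le0$. All these vectors have norm at most $\nu\Delta$. Stack them into $w\in\mathbb R^{nT'}$.

With $\Pi_t=I-Q_ts_ts_t^T/q_t$, we have
$$\bar g_1-g_1=\sum_{i\le1}w_i,\qquad\bar g_{t+1}-g_{t+1}=\Pi_t(\bar g_t-g_t)+w_{t+1}.\tag{6.2}$$
So $\bar g_t-g_t=E_tw$ for a matrix $E_t$ that does not depend on $f$ and whose blocks with index greater than $t$ vanish. Induction gives $E_tE_t^T=Q_t$.

Put $p_t=E_t^Ts_t$, so that $\rho_t(f)=p_t\cdot w$ and $\|p_t\|^2=q_t$. Steps with $s_t=0$ have no error, and we leave them out of the sums below. Since $E_{t+1}p_t=\Pi_tQ_ts_t=0$, (6.2) gives $E_{t'}p_t=0$ for all $t'>t$. Thus the vectors $p_t/\sqrt{q_t}$ are orthonormal.

Taking traces in (6.1) and using $q_t\le\Delta\|Q_ts_t\|$, we get
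$$\sum_tq_t\le\Delta^2\sum_t\frac{\|Q_ts_t\|^2}{q_t}\le nT'\Delta^2.\tag{6.3}$$
Bessel's inequality gives $\sum_t\rho_t(f)^2/q_t\le T'\nu^2\Delta^2$. The first bound follows by the Cauchy–Schwarz inequality.

For the second bound, let $p_{t,i}$ be the $i$th block of $p_t$, and fix an index $k$ with $-t_0<k\le T$. By (6.2), for $t\ge k$ the truncations $(p_{t,i})_{i\le k}$ lie in the row space of the corresponding truncation of $E_{\max\{k,1\}}$. This space has dimension at most $n$, and the truncation of $p_t$ is its orthogonal projection onto it. Bessel's inequality therefore gives
$$\sum_{t\ge k}\sum_{i\le k}\frac{\|p_{t,i}\|^2}{q_t}\le n.$$
Summing over $k$, we find $\sum_ta_t\le nT'$, where $a_t=\sum_{i\le t}(t-i+1)\|p_{t,i}\|^2/q_t$. Also, by the Cauchy–Schwarz inequality,
$$|\rho_t(f)|\le\nu\Delta\sum_i\|p_{t,i}\|\le\nu\Delta\sqrt{(1+\log T')\,q_ta_t}.$$
Sum over $t$ and use (6.3).

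For the converse, scale to $\nu=\Delta=1$ and take the cyclic comb, with $d=n-1$. Give each coordinate of $g$ the slope $\pm1/\sqrt d$ up to its first probe and between its successive probes, with independent fair signs. Lemma 5.1 supplies a random $f\in\mathcal F$. Given the earlier values, the value at the probe at time $\tau$ is equally likely to be either of two numbers that differ by $2\min\{\tau,d\}/(5\sqrt d)$. The expected total error of any rule is thus at least $c\sqrt n\,T$. ∎

## 7 Application in Derivative-Free Optimization

Theorem 4.1 holds for every run, so it applies when an algorithm chooses the points adaptively. Consider minimizing $f\in\mathcal F$ over a closed set $\Omega$ containing $x_0$, where evaluations are allowed only in $\Omega$. The set may be nonconvex, lower-dimensional or discrete. The method below follows the optimistic principle used in linear bandits [1].

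**Algorithm 1.** The inputs are $x_0,\nu,\eta,\epsilon_f$ and a radius $\Delta>0$. Observe $y_0$, and repeat for $t=1,2,\dots$:

1. Define $\underline f_t(x)=\inf\{\phi(x):\ \phi\in\mathcal F,\ |\phi(x_i)-y_i|\le\epsilon_f\text{ for all }i<t\}$.
2. Choose $x_t$ to minimize $\underline f_t$ over $\Omega\cap(x_{t-1}+\Delta B)$, and observe $y_t$.

The functions in step 1 are uniformly bounded at $x_0$ and uniformly Lipschitz on bounded sets. Hence $\underline f_t$ is continuous and the minimizer exists. Each iteration makes one evaluation, and every step is accepted.

### 7.1 Complexity Analysis

We measure stationarity by
$$\chi(x)=\frac1\Delta\Big[f(x)-\min_{x'\in\Omega\cap(x+\Delta B)}f(x')\Big].$$
If $\Omega=\mathbb R^n$, then (2.1) gives $\|Df(x)\|\le\chi(x)+\nu\Delta/2$.

**Theorem 7.1.** *Let $f\in\mathcal F$ satisfy $f\ge f^\star$ on $\Omega$. For $T>n$, Algorithm 1 satisfies*
$$\frac1T\sum_{t=0}^{T-1}\chi(x_t)\le\frac{f(x_0)-f^\star}{T\Delta}+C\,n\sqrt\Lambda\,\Big(\nu\Delta+\frac{\epsilon_f}\Delta+\frac\eta T\Big).$$
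*In particular, let $\kappa=n\sqrt{\log(1+n)}$ and $\epsilon_f=0$. With $\Delta=c\,\varepsilon/(\kappa\nu)$, some iterate has $\chi\le\varepsilon$ within*
$$C\kappa\Big(1+\frac\eta\varepsilon+\frac{\nu(f(x_0)-f^\star)}{\varepsilon^2}\Big)$$
*evaluations.*

*Proof.* If $\phi$ is feasible in step 1, then $(f-\phi)/2$ is feasible in (2.2). Hence $f(x_t)\le\underline f_t(x_t)+2z_t$. Since $\underline f_t\le f$, the choice of $x_t$ gives $\underline f_t(x_t)\le f(x_{t-1})-\Delta\chi(x_{t-1})$. Together,
$$\Delta\,\chi(x_{t-1})\le f(x_{t-1})-f(x_t)+2z_t.$$
Sum over $t$ and apply (4.1). The last assertion follows from $\Lambda\le\log(1+n)$. ∎

### 7.2 Comparison with Similar Results

The regular simplex method of Spendley, Hext and Himsworth [20], in the form analyzed in [4], also has a fixed size, makes one evaluation per iteration and accepts every step. The bound proved there is $O(n^3\varepsilon^{-2})$, and [3] treats shrinking steps as well. For geometry-correcting methods with linear models, [5] reports $O(n^2\varepsilon^{-2})$ evaluations, or $O(n\varepsilon^{-2})$ with random subspaces. Hough and Roberts [9] treat convex feasible sets by maintaining poisedness within them.

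For unconstrained problems with exact values, finite differences already give $O(n\varepsilon^{-2})$ [8], and Theorem 7.1 does not improve on this. Its content is that a factor $\sqrt{\log n}$ more suffices on any closed set, with no evaluations spent on geometry. The theorem counts evaluations only. The subproblem in step 2 is nonconvex in general.

## 8 Discussion

Theorem 1.1 determines the worst cumulative error of extrapolation up to absolute constants, in every dimension $n\ge2$ and for every run length $T>n$. A bound on the step lengths and on the initial gradient is enough to control this error, without any poisedness condition. Proposition 6.1 shows that, for $n\ge4$, the conclusion requires more information than a simplex can hold. Theorem 6.2 shows that a vector and a matrix hold nearly enough.

Three questions remain open. The first is whether a recursion with storage polynomial in $n$ can attain the order $n\sqrt\Lambda$ itself. The second is how many sample points a method must retain for its average error to be bounded independently of $T$. The third concerns functions with Lipschitz Hessian, the usual setting for quadratic models. There, the uncertainty in the gradient grows at a rate that depends on the uncertainty in the Hessian, so the process (3.1) would have to be modified.

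## References

[1] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[2] K. Bołbotowski and G. Bouchitté. Kantorovich–Rubinstein duality theory for the Hessian. arXiv:2412.00516.

[3] L. Cao, W. Hu and J. Wang. Complexity analysis of the regular simplicial search method with reflection and shrinking steps for derivative-free optimization. arXiv:2508.16561.

[4] L. Cao, Z. Wen and Y. Yuan. The error in multivariate linear extrapolation with applications to derivative-free optimization. arXiv:2307.00358.

[5] A. Chaudhry, K. Scheinberg and S. Sun. Powell-style model-based derivative-free optimization with complexity guarantees. arXiv:2609.09441.

[6] A. R. Conn, K. Scheinberg and L. N. Vicente. *Introduction to Derivative-Free Optimization*. SIAM, 2009.

[7] G. Fasano, J. L. Morales and J. Nocedal. On the geometry phase in model-based algorithms for derivative-free optimization. *Optim. Methods Softw.* 24, 2009.

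[8] G. N. Grapiglia. Quadratic regularization methods with finite-difference gradient approximations. *Comput. Optim. Appl.* 85, 2023.

[9] M. Hough and L. Roberts. Model-based derivative-free methods for convex-constrained optimization. *SIAM J. Optim.* 32, 2022.

[10] R. E. Kalman. A new approach to linear filtering and prediction problems. *J. Basic Eng.* 82, 1960.

[11] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.* 12, 1960.

[12] D. Kimber and P. M. Long. On-line learning of smooth functions of a single variable. *Theoret. Comput. Sci.* 148, 1995.

[13] T. Lattimore, C. Szepesvári and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

[14] A. Liu, R. Paes Leme and J. Schneider. Optimal contextual pricing and extensions. *SODA*, 2021.

[15] C. A. Micchelli and T. J. Rivlin. A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*. Plenum, 1977.

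[16] E. Moroshko and K. Crammer. A last-step regression algorithm for non-stationary online learning. *AISTATS*, 2013.

[17] Y. Russac, C. Vernade and O. Cappé. Weighted linear bandits for non-stationary environments. *NeurIPS*, 2019.

[18] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

[19] K. Scheinberg and Ph. L. Toint. Self-correcting geometry in model-based algorithms for derivative-free unconstrained optimization. *SIAM J. Optim.* 20, 2010.

[20] W. Spendley, G. R. Hext and F. R. Himsworth. Sequential application of simplex designs in optimisation and evolutionary operation. *Technometrics* 4, 1962.

[21] A. B. Taylor, J. M. Hendrickx and F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.* 27, 2017.

[22] S. W. Thomas. *Sequential Estimation Techniques for Quasi-Newton Algorithms*. PhD thesis, Cornell University, 1975.

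[23] S. Waldron. The error in linear interpolation at the vertices of a simplex. *SIAM J. Numer. Anal.* 35, 1998.
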